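# Decorrelation of False Rejections in Random Projection Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-projection tests of conditional independence (CI) run a scalar test along $k$ random directions and reject when one or several p-values are small. All directions share one sample, so several small p-values could be one chance fluctuation counted repeatedly. This paper shows that, for uniform directions and large $k$, this does not happen. For the RP-CIT and RP-GCM tests of Jin et al., the probability that two correlated projections both have p-values of order $1/k$ tends to zero, uniformly over null distributions and dimensions. No condition is placed on the dependence among the projected tests, and the statement is false if random coordinates replace random directions. The proof rests on a geometric theorem: the scores of linear projections cannot be organized into many tight, isolated clusters. As consequences, the smallest p-values form a Poisson process with a random constant rate, and the worst-case level of top-$r$ aggregation has an explicit limit. In all results the sample size tends to infinity before $k$ does.

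## 1 Introduction

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$, and consider the hypothesis
$$H_0:X\perp\!\!\!\perp Y\mid Z .$$
Jin et al. [10] test it by projecting $X$ and $Y$ onto $k$ independent pairs of uniform directions. Each projected triplet is passed to the rank-based CIT of Cai et al. [4] or to the generalized covariance measure (GCM) of Shah and Peters [16]. Their top-$r$ rule rejects when at least $r$ p-values fall below a threshold of order $r/k$.

This rule treats $r$ rejections as $r$ pieces of evidence. We ask whether they are: *under the null, can the projections that reject be correlated with one another?*

The two extremes are easy. In low dimension the projections are strongly correlated, but usually none of them reaches level $1/k$. In very high isotropic dimension some do, but they are nearly uncorrelated. One would expect an intermediate range in which correlated projections reject together, and such a range exists when coordinates are sampled. We prove that it does not exist for uniform directions, whatever the law of the data.

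The paper makes three contributions.

- We prove that false rejections are asymptotically uncorrelated, uniformly over nulls and dimensions (Theorem 2.2).
- We identify the cause, a restriction on the geometry of linear projections (Theorem 2.3). Joint Gaussianity of the underlying statistics is not enough (Proposition 3.2).
- We describe the limit law of the smallest p-values (Theorem 2.4). This gives a sharp calibration of top-$r$ aggregation without the variability assumption of [10] (Theorem 3.1).

## 2 False Rejections of Projected CI Tests

Section 2.1 fixes notation, Section 2.2 describes the large-sample form of the base tests, and Section 2.3 states the main results.

### 2.1 Notation

Let $\nu$ be the standard Gaussian law of $\omega=(a,b)\in\mathbb R^{d_x+d_y}$. The projection pair indexed by $\omega$ is $(a/|a|,b/|b|)$. Draw $\Omega_1,\dots,\Omega_k$ from $\nu$, independently of each other and of the $n$ observations. Write $p_n^{(\ell)}$ for the resulting p-values and $p_{n,(r)}$ for the $r$th smallest. The letter $N$ denotes a standard normal variable, and $\bar\Phi=1-\Phi$.

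### 2.2 Base tests

When the nuisance functions are known, both base tests use a statistic of the form
$$T_{n,\omega}^2=\sum_{j\ge1}w_j\Big\{n^{-1/2}\sum_{i=1}^n\theta_{\omega,j}(X_i,Y_i,Z_i)\Big\}^2. \tag{1}$$
Under a null $P$, the functions $\theta_{\omega,j}$ are centered and orthonormal in $L^2(P)$. The weights $1=w_1>w_2\ge\cdots$ are summable and depend only on the base test. We call $\theta_\omega=\theta_{\omega,1}$ the *score*, since it governs the upper tail, and put
$$R(\omega,\omega')=\langle\theta_\omega,\theta_{\omega'}\rangle .$$

**GCM.** Let $X^\circ=X-\mathbb E(X\mid Z)$ and $Y^\circ=Y-\mathbb E(Y\mid Z)$. The sum (1) has one term, with $\theta_\omega\propto\langle a,X^\circ\rangle\langle b,Y^\circ\rangle$. Thus $R$ is the asymptotic correlation of two signed GCM statistics.

**CIT.** Let $U_a$ and $V_b$ be the conditional probability integral transforms of $\langle a,X\rangle$ and $\langle b,Y\rangle$ given $Z$. Mercer's expansion of the CIT kernel gives (1) after normalization, with
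$$\theta_\omega=\varphi(U_a)\,\varphi(V_b)\,\psi(F_Z(Z)).$$
Lemma C.1 shows that $\varphi$ is Lipschitz, $\psi$ is bounded, and $w_2<1$.

**Assumption 2.1 (Admissible nulls).** Fix a base test. The class $\mathcal P_0$ contains every law, in any dimensions, with the following properties.

A. $X\perp\!\!\!\perp Y\mid Z$.

B. For GCM, $0<\mathbb E|X^\circ|^2|Y^\circ|^2<\infty$. For CIT, $Z$ is scalar and continuous, and almost all projections of $X$ and $Y$ have continuous conditional laws given $Z$.

C. For almost every $\omega$, the computed statistic, on the scale of (1), equals $T_{n,\omega}+o_P(1)$.

Condition C concerns one projection at a time and says that nuisance estimation is negligible. For GCM it is established in the proof of [16, Theorem 6(i)]. For CIT, [10, Lemma E.16] establishes it for Gaussian residuals, and we let the size of the reference pool tend to infinity.

**Gaussian limit.** Let $G$ be an isonormal Gaussian process on $L^2(P)$, and set
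$$H_\omega=\big(\sqrt{w_j}\,G(\theta_{\omega,j})\big)_j\in\ell^2,\qquad T_\omega=\|H_\omega\|.$$
The law of $T_\omega$ is continuous and does not depend on $P$ or $\omega$. Let $p(\omega)$ be the corresponding upper-tail p-value. By the Hilbert-space central limit theorem, for almost all fixed $\omega_1,\dots,\omega_k$ the projected p-values converge jointly in law to $p(\omega_1),\dots,p(\omega_k)$. Hence, with $Q_P(u)=\nu\{\omega:p(\omega)\le u\}$,
$$\lim_{n\to\infty}\mathbb P_P\{p_{n,(r)}\le u\}=\mathbb P\{\mathrm{Bin}(k,Q_P(u))\ge r\}. \tag{2}$$

### 2.3 Theoretical properties

#### 2.3.1 Decorrelation

**Theorem 2.2 (Decorrelation of false rejections).** *For either base test and all $x,\varepsilon>0$,*
$$\lim_{k\to\infty}\ \sup_{P\in\mathcal P_0}\ \lim_{n\to\infty}\mathbb P_P\Big\{\exists\,\ell\ne\ell':\ p_n^{(\ell)}\vee p_n^{(\ell')}\le \frac xk,\ \ |R(\Omega_\ell,\Omega_{\ell'})|\ge\varepsilon\Big\}=0 .$$

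The proof is in Appendix C.4. A union bound over pairs cannot give it. When $d_x=d_y=1$, for example, the expected number of such pairs grows linearly in $k$.

To describe the obstacle, put $B(c,\rho)=\{\omega:\|\theta_\omega-c\|\le\rho\}$. Given $u,\delta\in(0,1)$, call a direction $\omega$

- *heavy* if $\nu(B(\theta_\omega,\rho))>u^{1-3\rho^2}$ for some $\rho\ge\delta$;
- *light* if it is not heavy and $\nu(B(\theta_\omega,\delta))\le u^{1+\delta^2}$;
- *frozen* otherwise.

When a heavy direction rejects at level $u$, so many neighbors have large statistics that the whole sample is atypical. A light direction has too few near-copies to matter. A frozen direction lies in an isolated cluster of mass about $u$, and such clusters can produce repeated false rejections.

**Theorem 2.3 (Linear projections do not freeze).** *For either base test,*
$$\lim_{\delta\downarrow0}\ \limsup_{u\downarrow0}\ \sup_{P\in\mathcal P_0}\ \nu\{\omega\text{ is frozen}\}=0 .$$

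The proof, in Appendix C.2, uses only Conditions A and B. It follows the score along a random arc of directions. If freezing occurred, the whole path could be described with $O(\log(1/u))$ bits at any time resolution. So short a description cannot locate the times at which the arc crosses hyperplanes. This forces a small quadratic variation, which would make the end of the path predictable from its start.

#### 2.3.2 The law of the smallest p-values

**Theorem 2.4 (Mixed Poisson limit).** *Take any sequence of pairs $(P,u)$ with $P\in\mathcal P_0$ and $u\to0$. Then, for every $c>0$,*
$$\{Q_P(cu)-c\,Q_P(u)\}/u\to0\quad\text{in probability}.$$
*Every subsequential weak limit $W_\infty$ of $Q_P(u)/u$ has mean at most one. It is either zero or distributed as $e^{f(N)}$ for a convex nondecreasing function $f$.*

The proof is in Appendix C.4. Taking $u=1/k$, the points $k\,p(\Omega_\ell)$ converge along such a subsequence to a Poisson process on $(0,\infty)$ with random rate $W_\infty$. All dependence among the smallest p-values is therefore carried by one scalar.

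## 3 Extensions

Section 3.1 calibrates top-$r$ aggregation. Section 3.2 shows what changes when the directions are not uniform. Both use the *Gaussian null*, in which $X\sim N(0,I_d)$, $Y\sim N(0,1)$ and $Z\sim\mathrm{Unif}[-\sqrt3,\sqrt3]$ are independent. We assume that the implementation makes it admissible, as do those analyzed in [10, Lemma E.16 and Remark E.21].

### 3.1 The worst-case level of top-$r$ aggregation

Let $\alpha^*(k,r,u)$ be the supremum of (2) over $\mathcal P_0$, and define
$$\Lambda_r(x)=\sup_{\sigma\ge0}\ \mathbb P\{\mathrm{Poisson}(xe^{\sigma N-\sigma^2/2})\ge r\}.$$

**Theorem 3.1 (Worst-case level).** *Let $k\to\infty$.*

*(a) If $r$ is fixed and $ku\to x\in(0,\infty)$, then $\alpha^*(k,r,u)\to\Lambda_r(x)$.*

*(b) If $r\to\infty$, $r/k\to0$ and $ku/r\to1/\lambda$ with $\lambda>1$, then $\alpha^*(k,r,u)\to\bar\Phi(\sqrt{2\log\lambda})$.*

The proof is in Appendix C.5. The Beta-$\lambda$ rule of [10] divides the $\alpha$-quantile of $\mathrm{Beta}(r,k-r+1)$ by $\lambda$. The function $\Lambda_r$ is continuous and strictly increasing, so for fixed $r$ the smallest universally valid $\lambda$ converges to
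$$\lambda_r=y_r/x_r,\qquad\text{where}\quad \mathbb P\{\mathrm{Poisson}(y_r)\ge r\}=\Lambda_r(x_r)=\alpha .$$
In regime (b), with $\alpha<1/2$, it converges to $\exp\{\Phi^{-1}(\alpha)^2/2\}$.

### 3.2 Beyond uniform directions: coordinate sampling

**Proposition 3.2 (Coordinate sampling clusters).** *In the Gaussian null, let each projection select a uniformly random coordinate of $X$.*

*(a) If $d=k$, the probability in Theorem 2.2, for $\varepsilon\le1$, tends to $1-\exp\{-x(1-2/e)\}$.*

*(b) In the regime of Theorem 3.1(b), if $du\to c\in(0,1/\lambda)$, the level tends to $1-e^{-c}$.*

The proof is in Appendix C.5. The Gaussian limit of Section 2.2 still applies in this example, so the preceding theorems depend on the geometry of the directions.

## 4 Numerical values

Table 1 evaluates the limits in Theorem 3.1. Its entries are approximate and are not used in any proof. They indicate that the choice $\lambda=1.5$ of [10] is universally valid in the limit for $r=2$, but not for $r=5$ or $10$. Under coordinate sampling, even $\lambda=3.87$ allows a level above $22\%$.

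*Table 1: Large-$k$ calibration at $\alpha=0.05$.*

| | $r=2$ | $r=5$ | $r=10$ | $r\to\infty$ |
|---|---|---|---|---|
| Markov threshold $\times k$ | 0.10 | 0.25 | 0.50 | $0.05r$ |
| Largest valid threshold $\times k$ | 0.28 | 1.0 | 2.3 | $0.26r$ |
| Smallest valid $\lambda$ | 1.3 | 1.9 | 2.3 | 3.87 |
| Worst level at $\lambda=1.5$ | 4.2% | 6.7% | 8.8% | 18.4% |

## 5 Conclusion

Under any admissible null, the uniform random projections that reject at level of order $1/k$ are asymptotically uncorrelated. The reason is that linear projections cannot form frozen clusters. The remaining dependence is a single random rate, which yields a sharp calibration of top-$r$ aggregation in all dimensions.

## A Related work

**Aggregating dependent p-values.** The threshold $\alpha r/k$ is valid and sharp under arbitrary dependence [15, 11]. Gasparin et al. [7] improve merging rules using exchangeability, and Guo and Shah [9] estimate the dependence by subsampling. The closest work is [10]. It proves validity of the Beta-$\lambda$ rule under a variance bound on the conditional rejection probability, verifies that bound for isotropic Gaussian residuals in high dimension, and reports nulls where the bound appears to fail.

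**Gaussian exceedances.** Classical Poisson limits assume weak correlations [2]. Lognormal rates arise at the boundary of that condition, in stationary sequences [12] and in equicorrelated models [14]. Wei [17] uses convexity of soft-thresholded counts to bound the level of the two-sided Simes test by $e\alpha$ under any Gaussian correlation. Wei also obtains the sharp constant, as $\alpha\to0$, when each statistic contains independent noise. Appendix C.4 uses the same kind of convex count.

**Borrowed tools.** The bound $\bar\Phi(\sqrt{2\log\lambda})$ for log-convex functions of a Gaussian vector is due to Gozlan et al. [8], who also credit van Handel. It rests on Ehrhard's inequality [6]. The perturbation in Appendices C.3 and C.4 adapts the idea of stochastic stability from spin glasses [1]. The word "frozen" comes from the random energy model [5].

**Positioning.** The results here allow singular covariances, correlations equal to one, and weighted chi-square statistics. By Proposition 3.2, they cannot follow from a theorem about general Gaussian dependence.

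## B Limitations

We give no rate in $k$. Since $k$ enters through $\log k$, Table 1 is only indicative at practical values of $k$. Condition C is an assumption on the base test, and a reference pool of fixed size is not covered. For CIT, Theorem 2.2 concerns the leading scores. We do not determine every convex function that can occur in Theorem 2.4.

## C Proofs

We use the Gaussian concentration and Poincaré inequalities [3]. Directions are restricted to the set of full measure on which the scores are defined. Limits are taken along arbitrary sequences $(P,u)$ with $u\to0$, which gives uniformity in $P$. Put $h=\log(1/u)$.

### C.1 One projection

**Lemma C.1 (The CIT score).** *The largest eigenvalue of the CIT kernel is simple. Its eigenfunction has the form stated in Section 2.2, with $\psi$ bounded and $\varphi(x)\propto\sin\{\tau(x-1/2)\}$ for some $\tau\in(\pi,4)$.*

*Proof.* The kernel is $\kappa\otimes\kappa\otimes e^{-|x-y|}$, where $\kappa$ is the uniform centering of $e^{-|x-y|}$ on $[0,1]$. The last factor is positive and continuous, so its top eigenvalue is simple, with a bounded eigenfunction.

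The operator $\kappa$ commutes with reflection about $1/2$, and on odd functions it agrees with $e^{-|x-y|}$. Its odd eigenfunctions are therefore $\sin\{\tau(x-1/2)\}$ with $\tan(\tau/2)=-\tau$, and their eigenvalues are $2/(1+\tau^2)$. The smallest positive root lies in $(\pi,4)$, giving an eigenvalue above $2/17$. The trace of $\kappa$ is $1-2/e$, and that of its odd part is $1/(2e)$. Every even eigenvalue is thus at most $1-5/(2e)<2/17$. ∎

Define $z$ by $\mathbb P(T_\omega>z)=u$, and set
$$S_\omega=z(T_\omega-z),\qquad e_\omega=\operatorname{sign}G(\theta_\omega),\qquad I(f)=\int f(s)e^{-s}\,ds.$$
Let $\mathcal T$ be the class of almost everywhere continuous functions with $|f(s)|\le Ce^{s-|s|/2}$ for some $C$.

For fixed $t>0$ and an independent copy $\tilde G$ of $G$, let $S'_\omega$ be computed from
$$G'=\sqrt{1-t/z^2}\,G+(\sqrt t/z)\,\tilde G,$$
which has the law of $G$. Its linearization is
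$$S^\sharp_\omega=S_\omega-t/2+\sqrt t\,e_\omega\tilde G(\theta_\omega).$$
With $f_t(s)=\mathbb Ef(s-t/2+\sqrt tN)$, we have $\mathbb E\{f(S^\sharp_\omega)\mid G\}=f_t(S_\omega)$. If $f\in\mathcal T$, then $f_t\in\mathcal T$ and $I(f_t)=I(f)$.

**Lemma C.2 (Upper tail).** *We have $h=z^2/2+O(\log z)$. Moreover, with $\omega$ suppressed:*

*(a) $\mathbb P(S>s)\le Cue^{-s}$ for all $s$, and $\mathbb Ef(S)/u\to I(f)$ for $f\in\mathcal T$.*

*(b) Given $S>s$, for fixed $s$, both $T^2-G(\theta)^2$ and $z(|G(\theta)|-z)$ are tight.*

*(c) If events $A$ are independent of $G(\theta)$ and $\mathbb P(A)\to0$, then $\mathbb P(A\mid S>s)\to0$.*

*(d) $\mathbb E|f(S')-f(S^\sharp)|=o(u)$ for Lipschitz $f\in\mathcal T$.*

*Proof.* The variable $D=T^2-G(\theta)^2$ is independent of $G(\theta)$. By Mills' ratio,
$$\frac{\mathbb P(T>z\mid D)}{2\bar\Phi(z)}\to e^{D/2},\qquad \frac{\mathbb P(T>z\mid D)}{2\bar\Phi(z)}\le C(1+\sqrt D)e^{D/2}.$$
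The bound is integrable because $w_2<1$ and $\sum w_j<\infty$. Hence $\mathbb P(T>z)/\bar\Phi(z)$ has a positive finite limit, which gives the estimate of $h$. The ratio $\bar\Phi(z+s/z)/\bar\Phi(z)$ tends to $e^{-s}$ and is at most $Ce^{-s}$, proving (a). The same domination makes $D$ conditionally tight, and (b) follows.

For (c), use
$$\mathbb P(A,\,S>s)\le \mathbb P(S>s,\,|G(\theta)|<z-L/z)+2\,\mathbb P(A)\,\bar\Phi(z-L/z),$$
divide by $u$, and let $u\to0$ and then $L\to\infty$.

For (d), condition first on $|S|\le L$. By (b), $H/z-(e,0,0,\dots)\to0$ in probability, so
$$T'^2=T^2-t+2\sqrt t\,e\,\tilde G(\theta)+o_P(1).$$
Thus $S'-S^\sharp\to0$ in probability. This difference is bounded by $C_t(1+\|\tilde H\|)$, where $\tilde H$ is computed from $\tilde G$. The event $|S|\le L$ therefore contributes $o(u)$. On its complement, (a) gives
$$u^{-1}\mathbb E[\,|f(S^\sharp)|;\,|S|>L\,]\to\int_{|s|>L}|f|_t(s)e^{-s}ds. \tag{3}$$
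Both $\mathbb E|f(S')|/u$ and $\mathbb E|f(S^\sharp)|/u$ tend to $I(|f|)$. By subtraction, (3) also holds for $S'$. Let $L\to\infty$. ∎

### C.2 Proof of Theorem 2.3

We associate with $P$ a probability law $\mu$ on unit vectors $v\in\mathbb R^{d_x+d_y}$.

For GCM, draw the data from the tilted law $\tilde P\propto|X^\circ|^2|Y^\circ|^2P$. A fair coin chooses $v$ to be the normalization of $(X^\circ,0)$ or of $(0,Y^\circ)$.

For CIT, draw $\zeta=(X,Y,Z)$ and a conditionally independent copy $(X',Y')$ given $Z$. A fair coin chooses $v$ to be the normalization of $(X-X',0)$ or of $(0,Y-Y')$. These vectors are nonzero almost surely by Condition B. Say that $v$ *separates* $\omega$ and $\omega'$ if exactly one of $\langle\omega,v\rangle$ and $\langle\omega',v\rangle$ is negative. Since $U_a=\mathbb P(\langle a,X-X'\rangle\ge0\mid\zeta)$, Lemma C.1 gives an absolute constant $C_0$ with
$$|\theta_\omega(\zeta)-\theta_{\omega'}(\zeta)|\le C_0\,\mu(v\text{ separates }\omega,\omega'\mid\zeta). \tag{4}$$
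Here $\mu$ also denotes the joint law of $(\zeta,v)$.

In both cases put $\|\omega\|_\mu=(\int\langle\omega,v\rangle^4d\mu)^{1/4}$.

**Lemma C.3 (Continuity of scores).** *For every $\eta>0$ there is a constant $C_\eta$, independent of $P$, and a set $\mathcal G$ with $\nu(\mathcal G)\ge1-\eta$ such that*
$$\|\theta_\omega-\theta_{\omega'}\|\le C_\eta\|\omega-\omega'\|_\mu^{1/8}\qquad\text{for all }\omega\in\mathcal G\text{ and all }\omega'.$$
*For GCM the bound also holds with exponent one.*

*Proof.* Put $\Delta=\omega'-\omega$. For CIT, separation implies $|\langle\omega,v\rangle|\le|\langle\Delta,v\rangle|$. By (4) and Cauchy–Schwarz,
$$\|\theta_\omega-\theta_{\omega'}\|^2\le C_0^2\int\Big|\frac{\langle\Delta,v\rangle}{\langle\omega,v\rangle}\Big|^{1/4}d\mu\le C_0^2\|\Delta\|_\mu^{1/4}\Big(\int|\langle\omega,v\rangle|^{-1/2}d\mu\Big)^{1/2}.$$
The last integral has $\nu$-mean $\mathbb E|N|^{-1/2}<\infty$, so Markov's inequality supplies $\mathcal G$.

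For GCM, the scores are isometric to $\chi_\omega/\|\chi_\omega\|$ in $L^2(\tilde P)$, where $\chi_\omega=\langle a,X^\circ/|X^\circ|\rangle\langle b,Y^\circ/|Y^\circ|\rangle$. Hölder's inequality gives
$$\|\theta_\omega-\theta_{\omega'}\|\le\min\big\{2,\ C(\|\omega\|_\mu+\|\Delta\|_\mu)\|\Delta\|_\mu/\|\chi_\omega\|\big\}.$$
We have $\int\|\omega\|_\mu^4d\nu=3$. Also, $\|\chi_\omega\|<s$ implies $\tilde P(|\chi_\omega|\le2s)\ge1/2$. Hence $\nu(\|\chi_\omega\|<s)\le2\mathbb P(|N_1N_2|\le2s)$ for independent standard normals $N_1,N_2$. Take $\mathcal G=\{\|\chi_\omega\|\ge s,\ \|\omega\|_\mu\le1/s\}$ with $s$ small. ∎

**Lemma C.4 (Closeness to many hyperplanes).** *Let $\pi$ be a probability law of pairs $(y,w)\in\mathbb R\times\mathbb R^D$ with $\int ww^\top d\pi\preceq s\,\mathrm{Id}$, and let $g$ be standard Gaussian. For $\beta,\varepsilon\in(0,1)$ and $q=\lfloor\beta^3/(4s)\rfloor$,*
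$$\mathbb P\big[\pi\{|w|\ge\beta,\ |y+\langle g,w\rangle|\le\varepsilon\}\ge\beta\big]\le(4\varepsilon/\beta^2)^q .$$

*Proof.* Draw $q$ pairs independently from $\pi$. Call draw $i$ successful if $|y_i+\langle g,w_i\rangle|\le\varepsilon$ and $w_i$ is at distance at least $\beta/\sqrt2$ from the span of the earlier vectors. Given the draws, successive Gaussian conditioning bounds the probability that all succeed by $(2\varepsilon/\beta)^q$.

Now fix $g$ in the event of the lemma. For any subspace of dimension below $q$, the vectors whose squared projection onto it exceeds $\beta^2/2$ have $\pi$-mass at most $2qs/\beta^2\le\beta/2$. Each draw therefore succeeds with conditional probability at least $\beta/2$. Dividing the first bound by $(\beta/2)^q$ proves the claim. ∎

*Proof of Theorem 2.3.* Suppose that, along a sequence with $u,\delta\to0$, the frozen set has measure at least $3\eta>0$. Choose a compact set $E\subset\mathcal G$ of frozen directions with $\nu(E)\ge\eta$. We will fix constants $\gamma,K,\beta,J$, in that order, before taking the limit.

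**Step 1: a codebook.** Let $\mathcal C$ be a maximal subset of $\{\theta_\omega:\omega\in E\}$ whose pairwise distances exceed $2\delta$. The balls $B(c,\delta)$, $c\in\mathcal C$, are disjoint and have mass above $u^{1+\delta^2}$. Thus $|\mathcal C|\le e^{2h}$. Since no direction in $E$ is heavy, the number of codewords within distance $\rho\le2$ of a given one is at most
$$\exp\{h[3(\rho+\delta)^2+\delta^2]\}=\exp\{(3\rho^2+o(1))h\}.$$
For a sequence $c=(c_0,\dots,c_J)$, write $\mathrm{QV}(c)=\sum_j\|c_j-c_{j-1}\|^2$. Rounding each $h\|c_j-c_{j-1}\|^2$ up to an integer leaves polynomially many patterns. Hence, for fixed $J$, $s$ and $c_0$,
$$\#\{(c_1,\dots,c_J)\in\mathcal C^J:\mathrm{QV}(c)\le s\}\le e^{(3s+o(1))h}. \tag{5}$$

**Step 2: an arc that stays near the codebook.** The matrix $\int vv^\top d\mu$ has trace one. Let $\Pi$ be its spectral projection onto eigenvalues above $K/h$. Then $\operatorname{rank}\Pi\le h/K$. For independent $g,g'\sim\nu$, put
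$$\omega_j=\Pi g+\Pi^\perp(g\cos t_j+g'\sin t_j),\qquad t_j=\frac{\pi j}{2J},\quad 0\le j\le J.$$
With probability at least $\eta/2$ we have $\mathbb P(g\in E\mid\Pi g)\ge\eta/2$. Given such a value of $\Pi g$, Gaussian concentration shows that the following event $\mathcal E$ has probability $1-o(1)$: every $\omega_j$ differs from a point of $E$ by a vector $\Delta\in\operatorname{range}\Pi^\perp$ with $|\Delta|\le h^{1/8}$. Thus $\mathbb P(\mathcal E)\ge\eta/2-o(1)$.

Each such vector satisfies $\|\Delta\|_\mu^4\le K|\Delta|^4/h=o(1)$. Let $c_j$ be the codeword nearest to $\theta_{\omega_j}$. By Lemma C.3,
$$\max_j\|\theta_{\omega_j}-c_j\|=o(1)\quad\text{on }\mathcal E. \tag{6}$$

**Step 3: the quadratic variation is small.** Let $V=\sum_j\|\theta_{\omega_j}-\theta_{\omega_{j-1}}\|^2$. We claim that for every $K$ there is a $J$ with
$$\limsup\mathbb P(\mathcal E,\ V>1/20)\le\eta/8. \tag{7}$$
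For GCM, Lemma C.3 gives $V\le2C_\eta^2\sum_j\|\omega_j-\omega_{j-1}\|_\mu^2+o(1)$ on $\mathcal E$. The sum has mean $O(1/J)$, which proves (7).

For CIT, put $d_j=\theta_{\omega_j}-\theta_{\omega_{j-1}}$. Along the arc, $\langle\omega,v\rangle$ is a constant plus a sinusoid, so each $v$ separates at most two consecutive pairs. By (4), $\sum_j|d_j(\zeta)|\le2C_0$, and therefore
$$V\le2C_0\int\max_j|d_j|\,dP\le4C_0^2.$$
On $\mathcal E$, the sequence $c=(c_j)$ thus belongs to the deterministic set $\mathcal S$ of codeword sequences with $\mathrm{QV}\le4C_0^2+1$. By Step 1, eventually $|\mathcal S|\le e^{C_1h}$, where **$C_1$ does not depend on $J$**.

For any $c\in\mathcal S$, let $j_c(\zeta)$ be the first index maximizing $|c_j(\zeta)-c_{j-1}(\zeta)|$. By (6), replacing $\max_j|d_j(\zeta)|$ with $|d_{j_c(\zeta)}(\zeta)|$ changes the integral by $o(1)$. Applying (4) again gives, on $\mathcal E$,
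$$V\le2C_0^2\,\mu\{v\text{ separates }\omega_{j_c(\zeta)-1},\,\omega_{j_c(\zeta)}\}+o(1). \tag{8}$$

Let $D(v)=|\langle g,\Pi^\perp v\rangle|+|\langle g',\Pi^\perp v\rangle|$, so that $\mathbb ED(v)\le2|\Pi^\perp v|$. Separation at step $j$ implies
$$|\langle\omega_j,v\rangle|\le2D(v)/J,\qquad|\langle g,\Pi v\rangle|\le D(v).$$
For $\beta\le1/2$, the measure in (8) is therefore at most $A_c+A'$, where
$$A_c=\mu\{|\Pi^\perp v|\ge\beta,\ |\langle\omega_{j_c(\zeta)},v\rangle|\le J^{-1/2}\},$$
$$A'=\mu\{D(v)>\sqrt J/2\}+\mu\{|\Pi^\perp v|<\beta,\ |\langle g,\Pi v\rangle|\le D(v)\}.$$
Markov's inequality and the bound on the normal density give $\mathbb EA'\le4/\sqrt J+2\beta$.

For fixed $c\in\mathcal S$, condition on $\Pi g$ and apply Lemma C.4 to $(\Pi^\perp g,\Pi^\perp g')$ with
$$y=\langle g,\Pi v\rangle,\qquad w=(\cos t_{j_c(\zeta)}\,\Pi^\perp v,\ \sin t_{j_c(\zeta)}\,\Pi^\perp v).$$
Since $\langle w,(x,x')\rangle^2\le\langle\Pi^\perp v,x\rangle^2+\langle\Pi^\perp v,x'\rangle^2$, we may take $s=K/h$. A union bound gives
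$$\mathbb P\Big(\max_{c\in\mathcal S}A_c\ge\beta\Big)\le e^{C_1h}\Big(\frac4{\beta^2\sqrt J}\Big)^{\lfloor\beta^3h/(4K)\rfloor}.$$
This tends to zero once $J$ is large in terms of $\beta$ and $K$. Outside that event, $V\le2C_0^2(\beta+A')+o(1)$ on $\mathcal E$. Choosing $\beta$ small and then $J$ large proves (7).

**Step 4: the endpoint would be predictable.** With a further independent $g''\sim\nu$, put
$$\tilde\omega=\Pi(\sqrt{1-\gamma^2}\,g+\gamma g'')+\Pi^\perp g' .$$
Then $\tilde\omega\sim\nu$ and $\mathbb E\|\tilde\omega-\omega_J\|_\mu^4\le12\gamma^4$. Choose $\gamma\in(0,1)$, depending only on $\eta$, so that $C_\eta\|\tilde\omega-\omega_J\|_\mu^{1/8}\le1/5$ with probability at least $1-\eta/8$.

Note that $c_0$ is a function of $g=\omega_0$. Let $\mathcal A(g)$ be the union of the balls of radius $1/4$ around the endpoints of all codeword sequences that start at $c_0$ and have $\mathrm{QV}\le1/10$. Lemma C.3, (6) and (7) give
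$$\mathbb P\{\tilde\omega\in\mathcal A(g)\}\ge\eta/4-o(1).$$
On the other hand, (5) and the absence of heavy directions in $E$ give, for every $g$,
$$\nu(\mathcal A(g))\le\exp\{(3/10-1+3/16+o(1))h\}\le e^{-h/2}.$$
The mutual information between $g$ and $\tilde\omega$ is $\operatorname{rank}(\Pi)\log(1/\gamma)$. Data processing for the event $\{\tilde\omega\in\mathcal A(g)\}$ yields
$$\frac hK\log\frac1\gamma\ \ge\ \Big(\frac\eta4-o(1)\Big)\frac h2-\log2 .$$
This fails for $K=16\eta^{-1}\log(1/\gamma)$. ∎

### C.3 The exponential profile

Let $m=\nu/u$, and define
$$M_A(f)=\int_Af(S_\omega)\,m(d\omega),\qquad W=Q_P(u)/u .$$
We write $M(f)$ when $A$ is the whole space. Thus $W=M(\mathbf 1_{(0,\infty)})$ almost surely, and $\mathbb EW=1$.

**Proposition C.5 (Exponential profile).** *For every $f\in\mathcal T$, $M(f)-I(f)W\to0$ in probability.*

*Proof.* Subtracting $I(f)\mathbf 1_{(0,\infty)}$, we may assume $I(f)=0$. By Lemma C.2(a) and approximation in $L^1(e^{-s}ds)$, we may also assume $f\in C_c^\infty$. Then $f=\phi'-\phi$, where $\phi(s)=e^s\int_{-\infty}^sf(y)e^{-y}dy$ belongs to $C_c^\infty$.

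Fix $\delta$, and split the directions into the heavy, light and frozen sets $\mathcal H,\mathcal L,\mathcal F$. We show that $M_{\mathcal H}(f)$ and $M_{\mathcal L}(f)$ tend to zero in probability. Since $\mathbb E|M_{\mathcal F}(f)|\le C\nu(\mathcal F)$, Theorem 2.3 then finishes the proof as $\delta\to0$.

**Heavy directions.** Put
$$\Theta=\int\exp\{(|G(\theta_\omega)|\wedge z)^2/2\}\,d\nu .$$
Then $\mathbb E\Theta\le z+1$, so $\mathbb P(\Theta>z^2)\to0$. Choose $s$ below the support of $f$. Fix a heavy $\omega$ and a radius $\rho\in[\delta,3^{-1/2})$ witnessing this.

For $\omega'\in B(\theta_\omega,\rho)$ we have $R=R(\omega,\omega')\ge1-\rho^2/2$. The residuals $G(\theta_{\omega'}-R\theta_\omega)$ are jointly independent of $G(\theta_\omega)$ and have variance at most one. With probability at least $1-2/z$, they are bounded in absolute value by $\sqrt z$ on half the mass of the ball.

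By Lemma C.2(b,c), given $S_\omega>s$, this event and $|G(\theta_\omega)|\ge z-1$ both hold with probability $1-o(1)$, uniformly in $\omega$. Half the ball then has $|G(\theta_{\omega'})|\ge(1-\rho^2)z$, and so
$$\Theta\ge\tfrac12u^{1-3\rho^2}e^{(1-2\rho^2)z^2/2}=e^{\rho^2z^2/2-O(\log z)}>z^2 .$$
Fubini's theorem gives $\mathbb E[\,|M_{\mathcal H}(f)|;\,\Theta\le z^2]\to0$.

**Light directions.** Fix $t$ and $L$, and let $A=\{\omega\in\mathcal L:|S_\omega|\le L\}$. Its mass $m(A)$ is tight. The variable $M_{\mathcal L}(f)$ has the law of $\int_{\mathcal L}f(S')dm$. By Lemma C.2(d) and (3), the latter differs from $\int_Af(S^\sharp)dm$ by a term whose $L^1$ norm vanishes as $u\to0$ and then $L\to\infty$.

Given $G$, let $\Pi_G$ be the spectral projection of $\int_A\theta_\omega\otimes\theta_\omega\,dm$ onto eigenvalues above $h^{-1/2}$. Its rank is at most $m(A)\sqrt h$. Put
$$A_0=\{\omega\in A:\|\theta_\omega-\Pi_G\theta_\omega\|\le\delta/4\}.$$
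Cover the unit ball of the range of $\Pi_G$ by balls of radius $\delta/4$. This divides $A_0$ into classes whose scores have diameter at most $\delta$. By lightness,
$$m(A_0)\le(1+8/\delta)^{m(A)\sqrt h}\,e^{-\delta^2h}\to0\quad\text{in probability}.$$

It remains to treat $F=\int_{A\setminus A_0}f(S^\sharp)dm$. Let $\mathbb E_*$ denote expectation given $G$ and $\tilde G\circ\Pi_G$. The gradient of $F$ in the remaining part of $\tilde G$ is
$$\sqrt t\int_{A\setminus A_0}f'(S^\sharp_\omega)\,e_\omega\,(\theta_\omega-\Pi_G\theta_\omega)\,dm .$$
By Cauchy–Schwarz, its squared norm is at most $t\|f'\|_\infty^2m(A)h^{-1/2}$. The Poincaré inequality gives $F-\mathbb E_*F\to0$ in probability.

Under $\mathbb E_*$, each $S^\sharp_\omega$ with $\omega\in A\setminus A_0$ is normal with standard deviation at least $c=\delta\sqrt t/4$. Gaussian integration by parts, the bound $|x|\le\cosh x$, and exponential tilting give, for all $y$,
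$$|\mathbb Ef(y+cN)|=c^{-1}|\mathbb E[\phi(y+cN)(N-c)]|\le c^{-1}\mathbb E\phi_*(y+cN),$$
where $\phi_*(s)=e^c|\phi(s-c)|+e^{-c}|\phi(s+c)|$. Averaging over $y$ extends the bound to larger variances. Since $I(\phi_*)=2I(|\phi|)$,
$$\mathbb E|\mathbb E_*F|\le\frac{\mathbb E\phi_*(S^\sharp)}{cu}\longrightarrow\frac{8I(|\phi|)}{\delta\sqrt t}.$$
Let $L\to\infty$ and then $t\to\infty$. ∎

### C.4 Proofs of Theorems 2.2 and 2.4

*Proof of Theorem 2.2.* Take $u=x/k$, $t=1$ and $f(s)=s_+$. Put
$$F^\sharp=\int f(S^\sharp)\,dm,\qquad\bar F=\mathbb E(F^\sharp\mid G)=M(f_1),\qquad\Delta=F^\sharp-\bar F .$$
Lemma C.2(d) gives $\mathbb Ee^{-F^\sharp}=\mathbb Ee^{-M(f)}+o(1)$. Proposition C.5 gives $\bar F-M(f)\to0$ in probability. As $\mathbb E(\Delta\mid G)=0$,
$$\mathbb E[e^{-\bar F}(e^{-\Delta}-1+\Delta)]=\mathbb Ee^{-F^\sharp}-\mathbb Ee^{-\bar F}\to0 .$$
For every $\eta>0$ there is a $C$ with $|y|\le\eta+C(e^{-y}-1+y)$ for all $y$. Since $\bar F$ is tight, $\mathbb E(|\Delta|\mid G)\to0$ in probability.

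For standard normals $N_1,N_2$ with correlation $\rho$, define
$$\mathcal K(s,\rho)=\operatorname{Cov}\big((s-\tfrac12+N_1)_+,\ \mathbf 1\{|N_2|>1\}\big).$$
This function is continuous, and it is even in $\rho$. The conditional mean of the first variable given $N_2=y$ is convex in $y$. Its even part is thus nondecreasing in $|y|$, and it is unbounded if $\rho\ne0$. Hence $\mathcal K\ge0$, with strict inequality for $\rho\neq0$.

For every unit vector $v\in L^2(P)$,
$$\int\mathcal K(S_\omega,\langle\theta_\omega,v\rangle)\,dm=\operatorname{Cov}\big(\Delta,\mathbf 1\{|\tilde G(v)|>1\}\mid G\big)\le\mathbb E(|\Delta|\mid G).$$
The function $\mathcal K$ is bounded away from zero on $[0,L]\times\{\varepsilon\le|\rho|\le1\}$, and $\mathbb E\,m\{S>L\}\le Ce^{-L}$. Therefore
$$W_\varepsilon:=\sup_{\|v\|=1}m\{\omega:S_\omega\ge0,\ |\langle\theta_\omega,v\rangle|\ge\varepsilon\}\to0\quad\text{in probability}.$$
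Given $G$, the event in the theorem has probability at most $k^2u^2WW_\varepsilon=x^2WW_\varepsilon$. Since $W$ is tight, bounded convergence completes the proof. ∎

*Proof of Theorem 2.4.* By Lemma C.2(a), $Q_P(cu)/u=m\{S>s_u\}$ with $s_u\to-\log c$. Proposition C.5 and monotonicity give the first claim.

For the second, let $D(y)=M((\,\cdot-y)_+)$. Proposition C.5 gives $D(y)-e^{-y}W\to0$ in probability for each $y$. Replace $G$ by its projection onto finitely many basis vectors, enough to change $D$ by $o_P(1)$ uniformly in $y$.

The function $D$ is jointly convex in these Gaussian coordinates and $y$. Hence $y_*=\inf\{y:D(y)\le1\}$ is a finite convex function of a Gaussian vector. Since $\{y_*\le y\}=\{D(y)\le1\}$, the convergence $W\Rightarrow W_\infty$ implies $e^{y_*}\Rightarrow W_\infty$.

By Ehrhard's inequality, a finite convex function of a Gaussian vector has the law of a convex nondecreasing function of $N$ [8, Lemma 3.1 and Section 4]. So the quantile function of $e^{y_*}$, composed with $\Phi$, is log-convex. Quantile functions converge almost everywhere, and a finite limit of monotone log-convex functions is log-convex or identically zero. Fatou's lemma gives $\mathbb EW_\infty\le1$. ∎

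### C.5 Proofs for Section 3

Write $L_\sigma=e^{\sigma N-\sigma^2/2}$.

**Lemma C.6 (The extremal rate).** *If $W_\infty$ has the form given in Theorem 2.4, then $\mathbb P\{\mathrm{Poisson}(xW_\infty)\ge r\}\le\Lambda_r(x)$.*

*Proof.* Put $\Psi(w)=\mathbb P\{\mathrm{Poisson}(xw)\ge r\}$. The case $W_\infty=0$ is trivial, and $r=1$ follows from Jensen's inequality. For $r\ge2$, the derivative $\Psi'$ is strictly unimodal and vanishes at $0$ and $\infty$.

Write $W_\infty=e^{f(N)}$. Approximate $f$ by a maximum of finitely many tangent lines, smooth it, add a small multiple of $y+\log(1+e^y)$, and normalize. Since $\Psi$ is increasing, it suffices to treat smooth, strictly convex $f$ whose slopes lie in a compact subset of $(0,\infty)$, with $\mathbb Ee^{f(N)}=1$.

For $0<c<\max\Psi'$, let $w_-<w_+$ solve $\Psi'(w)=c$. Let $\ell_c$ be the affine function that meets $f$ where $e^f=w_\pm$. As $c\uparrow\max\Psi'$, it tends to a tangent of $f$, so eventually $\mathbb Ee^{\ell_c(N)}<1$. As $c\downarrow0$, the meeting points tend to $\pm\infty$, and Fatou's lemma gives $\liminf\mathbb Ee^{\ell_c(N)}>1$. Some $c$ therefore gives mean one, and then $e^{\ell_c(N)}=L_\sigma$ for some $\sigma$.

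On the three intervals cut out by the meeting points we have, respectively,
$$e^{\ell_c}\le e^f\le w_-,\qquad w_-\le e^f\le e^{\ell_c}\le w_+,\qquad w_+\le e^{\ell_c}\le e^f .$$
The function $\Psi(w)-cw$ decreases, increases and decreases on the corresponding ranges. It is thus everywhere at least as large at $e^{\ell_c}$ as at $e^f$. Take expectations. ∎

**Lemma C.7 (Every lognormal rate occurs).** *For each $\sigma>0$, the Gaussian null with a suitable dimension $d\asymp h^2$ has $W\Rightarrow L_\sigma$.*

*Proof.* The sign of $b$ does not affect $T_\omega$, so index projections by unit vectors $a$. Each $\theta_{a,j}$ is a centered function of $\langle a,X\rangle$ times a function of $(Y,Z)$. In particular, $\theta_a=\phi_1(\langle a,X\rangle)\phi_2(Y,Z)$ with factors of unit norm. The constant $c=\mathbb E[N\phi_1(N)]$ is positive, by Lemma C.1 for CIT. Choose $d$ so that $c^2z^2/\sqrt{2d}\to\sigma$.

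*First moment.* The variables $g_i=G(X_i\phi_2)$ are independent standard normals, so $\Xi=(|g|^2-d)/\sqrt{2d}\Rightarrow N$. The part of $g$ orthogonal to $a$ is independent of $H_a$ and $\langle a,g\rangle$. Also, $\langle a,g\rangle-cG(\theta_a)$ is independent of $G(\theta_a)$ and has variance at most one. By Lemma C.2(b,c), given $T_a>z$ we have $\langle a,g\rangle^2/z^2\to c^2$, and hence $\Xi\Rightarrow N+\sigma$. Thus, for bounded continuous $f$,
$$\mathbb E[Wf(\Xi)]\to\mathbb Ef(N+\sigma)=\mathbb E[L_\sigma f(N)]. \tag{9}$$

*Second moment.* Let $\rho=\langle a,a'\rangle$. Expand in Hermite polynomials, conditionally on $(Y,Z)$. This bounds the correlation between linear functionals of $H_a$ and $H_{a'}$ by $|\rho|$, and gives $\langle\theta_a,\theta_{a'}\rangle=c^2\rho+O(\rho^2)$. For events $A,A'$ determined by $H_a,H_{a'}$ respectively, Nelson's hypercontractive inequality [13] gives
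$$\mathbb P(A\cap A')\le\{\mathbb P(A)\mathbb P(A')\}^{1/(1+|\rho|)}. \tag{10}$$

Suppose that $c^2z^2\rho\to s$. Gaussian regression gives
$$H_{a'}=H''+G(\theta_a)v+b_1+b_2,$$
with the following properties:

- $H''$ is a copy of $H_a$, and $(H'',b_2)$ is independent of $H_a$.
- $v$ is deterministic, $\|v\|\le|\rho|$, and $v_1=\langle\theta_a,\theta_{a'}\rangle$.
- $b_1$ depends only on the coordinates of $H_a$ after the first, and $\mathbb E\|b_1\|^2=O(\rho^2)$.
- $b_2$ is centered Gaussian with $\mathbb E\|b_2\|^2=O(\rho^4)$.

The last estimate holds because the cross-correlation operator $\Gamma$ satisfies $\|\mathrm{Id}-(\mathrm{Id}-\Gamma^\top\Gamma)^{1/2}\|\le\rho^2$. It implies $\mathbb P(\|b_2\|>z^{-2})\le2e^{-c'z^4}=o(u^2)$.

Given $T_a>z$, Lemma C.2(b,c) shows that the shift $G(\theta_a)v+b_1$ has norm $O_P(1/z)$ and first coordinate $(\pm s+o_P(1))/z$. Apply Lemma C.2(a,b) to $H''$, whose leading sign is symmetric and independent of its norm. We obtain, in conditional probability,
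$$\mathbb P(T_{a'}>z\mid H_a)/u\to\cosh s .$$
By (10), an event of conditional probability $\eta$ contributes $O(\sqrt\eta)$ to the conditional mean of this ratio. Hence $\mathbb P(T_a>z,T_{a'}>z)/u^2\to\cosh s$.

For independent uniform $a,a'$, the variable $\sqrt d\,\rho$ is uniformly sub-Gaussian and tends in law to $N$. By (10), the last ratio is at most $e^{2h|\rho|}$, which is uniformly integrable because $h=O(\sqrt d)$. Therefore
$$\mathbb EW^2\to\mathbb E\cosh(\sqrt2\sigma N)=e^{\sigma^2}=\mathbb EL_\sigma^2 .$$
With (9), this gives $\mathbb E\{W-f(\Xi)\}^2\to\mathbb E\{L_\sigma-f(N)\}^2$. The limit can be made arbitrarily small, which proves the lemma. ∎

*Proof of Theorem 3.1.* Choose nulls that attain $\alpha^*$ up to $o(1)$, and pass to a subsequence with $W\Rightarrow W_\infty$.

In case (a), (2) tends to $\mathbb P\{\mathrm{Poisson}(xW_\infty)\ge r\}$. Lemma C.6 gives the upper bound, and Lemma C.7 gives the matching lower bound.

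In case (b), the law of large numbers bounds the limit superior of (2) by $\mathbb P(W_\infty\ge\lambda)$. For convex $f$ with $\mathbb Ee^{f(N)}\le1$, [8, Theorem 1.4] gives $\mathbb P\{f(N)\ge y\}\le\bar\Phi(\sqrt{2y})$ for $y>0$. This is the upper bound. Lemma C.7 with $\sigma=\sqrt{2\log\lambda}$ attains it. ∎

*Proof of Proposition 3.2.* The functions $\theta_{\omega,j}$ belonging to different coordinates are orthogonal, so the $d$ limiting p-values are independent and uniform.

In (a), the number below $x/k$ is asymptotically $\mathrm{Poisson}(x)$. These coordinates are drawn asymptotically independent $\mathrm{Poisson}(1)$ numbers of times. The event occurs exactly when one of them is drawn at least twice, which gives the stated limit.

In (b), a significant coordinate exists with probability tending to $1-e^{-c}$. It is then drawn $(1+o_P(1))k/d$ times, and $k/d\sim r/(c\lambda)$ with $c\lambda<1$. The test therefore rejects with conditional probability tending to one. ∎
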